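# McDiarmid-type Inequalities from the Variance of the Interaction Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-dependent versions of McDiarmid's inequality pay for their small variance term with an interaction functional, a worst-case norm of mixed second differences. This paper shows that a variance can take its place. If a function is within $\tau$ of a sum in $L_2$ under every product distribution, then under every product distribution it differs from its Hájek projection by a sub-exponential variable of norm at most $C\tau$, with $C$ universal. The condition is also necessary, and no smoothness or boundedness is assumed. Every tail bound for sums therefore extends to such functions, for sub-Gaussian, sub-exponential and heavy-tailed distributions alike. We give applications to functions of the sample mean, U-statistics and V-statistics, and a refinement that involves no supremum over the sample space.

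## 1. Introduction

Many statistics are close to sums of independent variables, and one would like them to obey the same tail bounds. The basic tool for a general function $f$ of independent variables $X=(X_1,\dots,X_n)$ is the inequality of McDiarmid (1998): if changing the $k$-th argument moves $f$ by at most $c_k$, then
$$\mathbb P(f(X)-\mathbb Ef(X)>t)\le\exp\Big(-2t^2\big/\textstyle\sum_kc_k^2\Big).$$
Kontorovich (2014) and Maurer & Pontil (2021) allow unbounded differences, but their variance proxies are still worst-case quantities.

Maurer (2019) replaced the worst-case proxy by an expectation, and Li & Liu (2023) did so for sub-Gaussian, sub-exponential and heavy-tailed differences. Their sub-Gaussian bound is
$$\mathbb P(f(X)-\mathbb Ef(X)>t)\le\exp\left(\frac{-t^2}{16\,\mathbb E\sum_k\|f_k(X)\|_{\psi_2}^2(X)+2\sqrt2\,I_{\psi_2}(f)\,t}\right).\tag{1}$$
Here $f_k$ is $f$ centered in its $k$-th argument, and the interaction functional $I_{\psi_2}(f)$ is a supremum over configurations of a Hilbert–Schmidt norm of mixed second differences. Second-order concentration inequalities (Bobkov et al., 2019; Götze & Sambale, 2020) rest on pointwise conditions of the same kind.

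These functionals are meant to measure how far $f$ is from a sum, but they measure smoothness as well. They can be of order $n$ for a function that is uniformly within $1$ of a sum. What is the weakest notion of interaction that still gives an exponential bound?

We answer this question for the non-additive part of $f$. Let $R_\mu f$ be $f$ minus its Hájek projection under a product distribution $\mu$. Our main theorem states that
$$\sup_\mu\|R_\mu f\|_{\psi_1(\mu)}\le C\sup_\mu\|R_\mu f\|_{L_2(\mu)}\tag{2}$$
for every $f$ and every $n$. The reverse inequality is trivial. Thus the variance computation that proves a central limit theorem by projection (Hoeffding, 1948; Hájek, 1968) also proves an exponential inequality, provided it is valid for all product distributions.

The closest earlier results come from harmonic analysis. Bounded mean oscillation implies exponential integrability (John & Nirenberg, 1961), also for martingales (Garsia, 1973) and under hypotheses in measure (Strömberg, 1979). On rectangles the constants are dimension-free (Korenovskii, 2007). These theorems measure oscillation about constants. Campanato (1964) allows polynomials, with constants that depend on the dimension. Inequality (2) is a dimension-free statement for oscillation about additive functions, on arbitrary product spaces. To our knowledge it is new even on $\{-1,1\}^n$.

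The proof borrows the transportation method (Marton, 1996), the pinning argument for correlations (Montanari, 2008; Barak et al., 2011), the martingale energy inequality (Garsia, 1973), and Shearer's inequality (Chung et al., 1986).

Section 2 fixes notation and Section 3 states the main results. Section 4 contains applications, Section 5 removes the supremum, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Let $X$ have product law $\mu$ on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$. The function $f:\mathcal X\to\mathbb R$ is measurable, and we only consider laws under which it is integrable. A function is *additive* if it has the form $\sum_ka_k(x_k)$. We write
$$\|Y\|_{\psi_1}=\inf\{b>0:\mathbb Ee^{|Y|/b}\le2\}.$$
The letters $C,c$ denote positive universal constants, and $\asymp$ means equality up to such constants.

Every integrable $g$ has a Hoeffding decomposition $g=\sum_{A\subseteq[n]}g_A$, determined by $\mathbb E[g\mid X_S]=\sum_{A\subseteq S}g_A$. The terms are orthogonal if $g\in L_2$. We say that $g$ has *order at least two* if $g_A=0$ for $|A|\le1$.

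**Definition 2.1.** The Hájek terms of $f$, their total variance, and the remainder are
$$\varphi_k=\mathbb E[f(X)\mid X_k]-\mathbb Ef(X),\qquad v=\sum_k\mathbb E\varphi_k^2,\qquad R_\mu f=f(X)-\mathbb Ef(X)-\sum_k\varphi_k.$$

The $\varphi_k$ are independent and centered. For $f\in L_2$ we have $v\le\operatorname{Var}f(X)$, and $\|R_\mu f\|_2$ is the distance from $f$ to the additive functions.

**Definition 2.2.** For $x,y\in\mathcal X$, the *cube* spanned by $x$ and $y$ is $\prod_k\{x_k,y_k\}$ with its uniform law $\mu_{x,y}$. We allow $x_k=y_k$. The interaction functional of $f$ is
$$\tau(f)=\sup_{x,y}\tau(f;x,y),\qquad\tau(f;x,y)=\|R_{\mu_{x,y}}f\|_{L_2(\mu_{x,y})}.$$

The distribution-free functional of Maurer (2019) is
$$J(f)=\Big(\sup_x\sum_{k\ne l}\sup_{y,y',z,z'}\big(D^k_{y,y'}D^l_{z,z'}f(x)\big)^2\Big)^{1/2},$$
where $D^k_{y,y'}$ takes the difference between the values $y$ and $y'$ of the $k$-th argument. For Rademacher variables, each functional $I_a(f)$ of Li & Liu (2023) equals $J(f)$.

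View $f$ on a cube as a function $F$ on $\{-1,1\}^n$, with Walsh coefficients $\hat F(A)$ and discrete derivatives $\partial_k=\frac12D^k_{1,-1}$. Then $\tau(f;x,y)^2=\sum_{|A|\ge2}\hat F(A)^2\le\sum_{k<l}\mathbb E(\partial_k\partial_lF)^2$. Hence
$$\tau(f)\le J(f)/\sqrt{32}.\tag{3}$$

## 3. Main Results

We first bound the remainder, then derive tail bounds for the three classes of distributions, and finally compare with other orders of approximation.

### 3.1. The Interaction Term

**Theorem 3.1.** *For every $f$ and every product distribution $\mu$,*
$$\|R_\mu f\|_{\psi_1}\le C\tau(f).\tag{4}$$
*Moreover, there is a universal $c_0>0$ such that*
$$\tau(f)\asymp\sup_\mu\|R_\mu f\|_2\asymp\sup_\mu\|R_\mu f\|_{\psi_1}\asymp\tau_0(f),\tag{5}$$
*where $\tau_0(f)$ is the infimum of those $\theta$ for which every product distribution $\mu$ admits an additive function $a$ with $\mu(|f-a|>\theta)\le c_0$.*

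Several comments are in order. In the examples, $S_n=\sum_kx_k$ on $\{-1,1\}^n$.

(1): By (5), any functional of $f$ that can stand on the right of (4) is at least $c\,\tau(f)$. The last equivalence says that closeness to a sum with one fixed probability already forces exponential tails.

(2): The gap in (3) can be large. The parity function has $\tau\le1$ and $J=I_a=4\sqrt{n(n-1)}$.

(3): The exponential tail cannot be improved. The function $f=S_n^2/n$ has $\tau(f)\le\sqrt2$, and its remainder under the uniform law tends to a centered $\chi^2_1$ variable.

(4): The same function shows why the martingale John–Nirenberg inequality does not give (4). After half of the coordinates are fixed to $1$, the conditional variance of $R_\mu f$ is of order $n$. The hypothesis allows the best additive approximation to change with the distribution, and the proof has to control this change.

(5): Identically distributed coordinates do not suffice in (5). For even $n$, the function $n^{1/4}\mathbb I_{S_n=0}$ has bounded variance under every i.i.d. law. Its remainder under the uniform law has $\psi_1$-norm at least $cn^{1/4}/\ln n$.

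### 3.2. Sub-Gaussian, Sub-exponential and Heavy-tailed Distributions

**Theorem 3.2.** *For any $f$, any product distribution and any $t>0$, the following hold.*

*(1) Sub-Gaussian case. If $\mathbb Ee^{\lambda\varphi_k}\le e^{\lambda^2s_k^2/2}$ for all $\lambda$ and $k$, then*
$$\mathbb P\Big(f(X)-\mathbb Ef(X)>\sqrt{2t\textstyle\sum_ks_k^2}+C\tau(f)t\Big)\le3e^{-t}.$$

*(2) Sub-exponential case. If $\sum_k\mathbb E|\varphi_k|^q\le\frac12q!\,\bar vb^{q-2}$ for all integers $q\ge2$, then*
$$\mathbb P\Big(f(X)-\mathbb Ef(X)>\sqrt{2\bar vt}+(b+C\tau(f))t\Big)\le3e^{-t}.$$

*(3) Heavy-tailed case. If $v<\infty$, then for every $u>0$,*
$$\mathbb P\Big(f(X)-\mathbb Ef(X)>\sqrt{2vt}+(u/3+C\tau(f))t\Big)\le3e^{-t}+\sum_k\mathbb P(\varphi_k>u).$$

We compare these bounds with earlier ones.

(1): The term $\varphi_k$ is the average of $f_k$ over the other coordinates. By convexity, $\sum_k\|\varphi_k\|_a^2\le\mathbb E\sum_k\|f_k(X)\|_a^2(X)$ for each of the norms used by Li & Liu (2023). So our proxies are dominated by theirs.

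(2): With (3), part (3) recovers Maurer's inequality for $J(f)$, up to the prefactor and the constant in the linear term. It has the true variance in place of the Efron–Stein bound.

(3): For general $\mu$, the functionals $\tau$ and $I_a$ are not comparable, because $I_a$ uses a $\mu$-norm in one of its two variables. Section 5 gives a version of $\tau$ that depends on $\mu$ in all variables. We have not optimized $C$.

### 3.3. Other Orders

Let $\sigma(f)^2$ be the supremum of the variance of $f$ over all cubes. Theorem 3.1 also describes the functions that concentrate under all product distributions. This first-order statement is a close relative of the classical John–Nirenberg inequality.

**Corollary 3.3.** *For every $f$, $\ \sup_\mu\|f-\mathbb E_\mu f\|_{\psi_1}\asymp\sigma(f)$.*

Let $\tau_d(f)$ be the supremum over cubes of the $L_2$-distance from $f$ to the polynomials of degree less than $d$, so that $\tau_1=\sigma$ and $\tau_2=\tau$. One might expect the moment growth of a chaos of order $d$,
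$$\Big\|\sum_{|A|\ge d}f_A\Big\|_p\le C_d\,p^{d/2}\tau_d(f),\qquad p\ge2.\tag{6}$$
Theorem 3.1 is the case $d=2$. It is not an instance of a general rule.

**Proposition 3.4.** *Inequality (6) fails for $d=1$ and for $d=3$.*

## 4. Applications

Each application below requires only a second-moment computation.

### 4.1. Sample Mean

The sample mean has $\tau=0$. For its nonlinear functions we obtain a delta method without derivatives.

**Theorem 4.1.** *Let each $\mathcal X_k$ be the unit ball $B$ of a separable Hilbert space, and let $f(x)=g(\frac1n\sum_kx_k)$. Put*
$$\omega=\sup\big\{|g(a+\xi)+g(a-\xi)-2g(a)|:\ a\pm\xi\in B,\ |\xi|\le n^{-1/2}\big\}.$$
*Then $\tau(f)\le16\omega$. Hence $\|R_\mu f\|_{\psi_1}\le C\omega$ for every product distribution $\mu$.*

For $g(a)=|a|^{1+\beta}$ with $0<\beta<1$, the remainder has scale $n^{-(1+\beta)/2}=o(n^{-1/2})$. In contrast, $J(f)\ge cn^{-\beta}$, which is not $o(n^{-1/2})$ when $\beta\le1/2$.

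### 4.2. U-statistics

We treat arbitrary designs. Let $f=\sum_ew_eh_e$ be a finite sum, where $w_e\ge0$, $\sum_ew_e=1$, and $h_e$ depends only on the coordinates in a set $E_e\subseteq[n]$. Put
$$\alpha=\max_k\sum_{e:\,k\in E_e}w_e,\qquad\gamma=\max_{k\ne l}\sum_{e:\,k,l\in E_e}w_e.$$

**Theorem 4.2.** *We have $\tau(f)^2\le\gamma\sum_ew_e\tau(h_e)^2$. If every $h_e$ takes values in $[0,1]$, then for all $t>0$,*
$$\mathbb P\Big(f(X)-\mathbb Ef(X)>\sqrt{2vt}+(\alpha/3+C\sqrt\gamma)\,t\Big)\le3e^{-t}.$$

The sizes of the sets $E_e$ do not appear, and the variables need not be identically distributed. The theorem covers weighted and incomplete U-statistics. For the complete statistic $U(x)=\binom nm^{-1}\sum_{|S|=m}h(x_S)$ we have $\alpha=m/n$ and $\gamma\le(m/n)^2$. For a kernel with values in $[0,1]$ this gives
$$\mathbb P\Big(U(X)-\mathbb EU(X)>\sqrt{2vt}+C\frac mnt\Big)\le3e^{-t}.\tag{7}$$
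For a general kernel of this kind, the linear coefficient in Li & Liu (2023) is of order $m^2/n$.

### 4.3. V-statistics

Let $V(x)=n^{-m}\sum_{j_1,\dots,j_m}h(x_{j_1},\dots,x_{j_m})$, where $h$ need not be symmetric.

**Theorem 4.3.** *If $h$ takes values in $[0,1]$, then (7) holds with $V$ in place of $U$, for every $m$.*

Repeated indices need no separate treatment.

## 5. Refined Results

The proof of Theorem 3.1 only visits the cubes in one random decreasing sequence. This leads to a weaker functional.

**Definition 5.1.** Let $X'$ be an independent copy of $X$, and let $\pi$ be an independent uniform permutation of $[n]$. Let $X^{(s)}$ agree with $X$ at $\pi(1),\dots,\pi(s)$ and with $X'$ elsewhere. The random interaction of $f$ is
$$\tau^\sharp=\max_{0\le s\le n}\tau(f;X,X^{(s)}).$$

This is an analogue of the sharp function of Fefferman & Stein (1972). It satisfies $\tau^\sharp\le\tau(f)$.

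**Theorem 5.2.** *Suppose that $\tau^\sharp\in L_2$. For every $\theta>0$ there is a decomposition $R_\mu f=R'+R''$ with*
$$\|R'\|_{\psi_1}\le C\theta,\qquad\|R''\|_2\le4\|\tau^\sharp\mathbb I_{\tau^\sharp>\theta}\|_2.$$
*Consequently, for $t\ge2$,*
$$\mathbb P\big(|R_\mu f|>Ct\|\tau^\sharp\|_t\big)\le3e^{-t}.\tag{8}$$
*Conversely, $\|\tau^\sharp\|_t\le\sqrt2\,\|R_\mu f\|_t$ for $t\ge4$.*

For $t\ge2$, Theorem 3.2 therefore holds with $\|\tau^\sharp\|_t$ in place of $\tau(f)$ and $4e^{-t}$ in place of $3e^{-t}$. By the converse, the interaction term is finite whenever the remainder has a moment of order $t\ge4$. This includes Gaussian polynomials such as $X_1X_2$, for which $I_a$ is infinite. It also includes unbounded kernels.

**Corollary 5.3.** *Let $U$ be a U-statistic of i.i.d. variables with a centered symmetric kernel $h$ of order $m$. Let $h^*$ be the maximum of $M=\lfloor n/m\rfloor$ independent copies of $|h|$. For $t\ge4$, with probability at least $1-3e^{-t}$,*
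$$|R_\mu U|\le C\frac mn\,t\Big(\|h\|_2+\sqrt{t/M}\,\|h^*\|_t\Big).$$

Suppose $\|h\|_{\psi_1}\le K$ and $\ln n\le t\le cn/m$. Ritzwoller & Syrgkanis (2026) prove an upper bound of order $Kmt^2/n$ and a lower bound of order $Kmt/n$. Since $\|h^*\|_t\le CKt$, Corollary 5.3 is never worse than their upper bound, and it matches their lower bound when $t^3\le n/m$.

## 6. Conclusion

A variance bound on the non-additive part of a function, valid for all product distributions, is equivalent to an exponential bound. The resulting interaction functional is the smallest possible for this purpose, and it can be computed by orthogonality. Good numerical constants remain to be found.

## A. Proof of Main Results

We first prove the bound on a cube and then pass to general distributions. We may assume $n\ge2$.

For a probability density $h$, let $\operatorname{Ent}(h)=\mathbb E[h\ln h]$, and let $\mathrm{KL}$ denote relative entropy. Besides the chain rule and data processing, we use the following standard facts; see Boucheron et al. (2013) and Chung et al. (1986).

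**Lemma A.1.**

*(a) $\mathbb E[hY]\le\operatorname{Ent}(h)+\ln\mathbb Ee^Y$. Conversely, if $Y$ is integrable and $\mathbb E[hY]\le\operatorname{Ent}(h)+b$ for all bounded densities $h$, then $\ln\mathbb Ee^Y\le b$.*

*(b) Relative to a product measure, the entropy of a density is at least the sum of the entropies of its marginals.*

*(c) $\mathrm{KL}(P\|Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2$. A random sign with mean $\delta$ has relative entropy at least $\delta^2/2$ with respect to a uniform sign.*

*(d) If a random set $S\subseteq[n]$ contains each index with probability $w$, then $\mathbb E_S\mathrm{KL}(\nu_S\|\mathrm{unif})\le w\,\mathrm{KL}(\nu\|\mathrm{unif})$ for every law $\nu$ on $\{-1,1\}^n$.*

### A.1. The Discrete Cube

Let $F:\{-1,1\}^n\to\mathbb R$, and let $N=\sum_{|A|\ge2}\hat F(A)\prod_{k\in A}\varepsilon_k$ be its non-affine part.

Given $\varepsilon$ and a permutation $\pi$, let $F_s$ be the restriction of $F$ obtained by fixing the coordinates $\pi(1),\dots,\pi(s)$ to their values in $\varepsilon$. Let $U_s$ be the set of the $n-s$ free coordinates, and put
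$$r_s=\sum_{A\subseteq U_s,\,|A|\ge2}\hat F_s(A)^2,\qquad r^*=\max_sr_s.$$

**Lemma A.2.** *Let $\varepsilon$ and $\pi$ be uniform and independent. For every $\theta>0$ we can write $N=N'+N''$, where $N'$ and $N''$ are functions of $\varepsilon$ of order at least two, with*
$$\mathbb Ee^{|N'|/(10\theta)}\le2,\qquad\mathbb E(N'')^2\le\mathbb E[r^*\mathbb I_{r^*>\theta^2}].$$

*Proof.* **Step 1: the decomposition.** Let $H_s$ be the symmetric matrix on $U_s$ with zero diagonal and entries $H_s(k,l)=\hat F_s(\{k,l\})$. Let
$$L_s=\hat F_s(\emptyset)+\sum_{l\in U_s}\hat F_s(\{l\})\varepsilon_l.$$
With $k=\pi(s+1)$, we have
$$\hat F_{s+1}(A)=\hat F_s(A)+\varepsilon_k\hat F_s(A\cup\{k\})\qquad(A\subseteq U_{s+1}).\tag{9}$$
It follows that
$$D_s:=L_{s+1}-L_s=\varepsilon_k\sum_{l\in U_s}H_s(k,l)\varepsilon_l.$$
Since $L_{n-1}=F(\varepsilon)$, we get $N=\sum_{s=0}^{n-2}D_s$ for every $\pi$.

Let $s^*$ be the first $s$ with $r_s>\theta^2$, and let $s^*=\infty$ if there is none. Define
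$$N'=\mathbb E_\pi\sum_{s<s^*}D_s,\qquad N''=\mathbb E_\pi\sum_{s\ge s^*}D_s.$$
For fixed $\pi$, both $H_s$ and the event $\{s<s^*\}$ depend only on $\varepsilon_{\pi(1)},\dots,\varepsilon_{\pi(s)}$. Every Walsh character that occurs therefore contains two distinct indices $k,l$. So $N'$ and $N''$ have order at least two.

On $\{s^*=s\}$ the second sum equals $F-L_s$, whose second moment given the first $s$ signs is $r_s$. Jensen's inequality in $\pi$ gives the bound on $N''$.

**Step 2: a change of measure.** Put $B_s=\mathbb I_{s<s^*}H_s$, so that $\|B_s\|_{\rm HS}\le\sqrt2\,\theta$. Let $\varepsilon$ now have an arbitrary law $\nu$, with $\kappa=\mathrm{KL}(\nu\|\mathrm{unif})$. The permutation remains uniform and independent of $\varepsilon$, and $\mathbb E_\nu$ denotes the joint expectation.

Let $\mathcal G_s$ be generated by $\pi(1),\dots,\pi(s)$ and the corresponding signs. Let $\delta_s$ be the conditional mean of $(\varepsilon_l)_{l\in U_s}$ given $\mathcal G_s$. Let $K_s$ be the conditional covariance matrix with its diagonal set to zero. Given $\mathcal G_s$, the index $\pi(s+1)$ is uniform on $U_s$ and independent of $\varepsilon$. Hence
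$$\mathbb E_\nu N'=\sum_{s=0}^{n-2}\frac{\mathbb E_\nu\big[\langle B_s\delta_s,\delta_s\rangle+\langle B_s,K_s\rangle_{\rm HS}\big]}{n-s}.\tag{10}$$

**Step 3: means and covariances.** Put
$$d_s=\frac{\mathbb E_\nu|\delta_s|^2}{n-s},\qquad c_s=\frac{\mathbb E_\nu\|K_s\|_{\rm HS}^2}{n-s}.$$
The chain rule along $\pi$ and Lemma A.1(c) give
$$\sum_{s=0}^{n-1}d_s\le2\kappa.\tag{11}$$

Condition on $\mathcal G_s$ and on $\pi(s+1)=k$, and let $l\in U_s\setminus\{k\}$. Then $\delta_{s+1}(l)$ has mean $\delta_s(l)$, and its covariance with $\varepsilon_k$ is $K_s(k,l)$. Since $\varepsilon_k$ has variance at most $1$, the second moment of $\delta_{s+1}(l)$ is at least $\delta_s(l)^2+K_s(k,l)^2$.

Summing over $l$ and averaging over $k$ gives $c_s\le(n-s-1)(d_{s+1}-d_s)$. By summation by parts and (11),
$$\sum_{s=0}^{n-2}c_s\le\sum_{s=1}^{n-1}d_s-(n-1)d_0\le2\kappa.\tag{12}$$

**Step 4: the energy.** Put $a_s=\sum_lB_s(\pi(s+1),l)^2$ and $Q=\sum_sa_s$. Fix $\pi$ and return for a moment to uniform signs. Let $\mathbb E_s$ denote expectation given the first $s$ of them, which determine $a_s$. By (9),
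$$\mathbb E_sr_{s+1}=r_s-\sum_lH_s(\pi(s+1),l)^2.$$
Therefore $\mathbb E_s\sum_{s'\ge s}a_{s'}\le r_s\mathbb I_{s<s^*}\le\theta^2$. For an integer $q\ge1$, successive conditioning gives
$$\mathbb EQ^q\le q!\,\mathbb E\sum_{s_1\le\dots\le s_q}a_{s_1}\cdots a_{s_q}\le q!\,\theta^{2q}.$$
Thus $\mathbb Ee^{Q/(2\theta^2)}\le2$. Applying Lemma A.1(a) for each $\pi$ and averaging, we obtain
$$\sum_s\frac{\mathbb E_\nu\|B_s\|_{\rm HS}^2}{n-s}=\mathbb E_\nu Q\le2\theta^2(\kappa+\ln2).\tag{13}$$

**Step 5: conclusion.** Bound the first term of (10) by (11). Bound the second by Cauchy–Schwarz, (12) and (13). This gives
$$|\mathbb E_\nu N'|\le2\sqrt2\,\theta\kappa+2\theta\sqrt{\kappa(\kappa+\ln2)}\le\theta(5\kappa+\ln2).$$
By Lemma A.1(a), $\mathbb Ee^{\pm N'/(5\theta)}\le2^{1/5}$. So $\mathbb Ee^{|N'|/(5\theta)}\le4$, and Jensen's inequality gives the claim. □

### A.2. From Cubes to General Distributions

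Let $Z=(Z^+,Z^-)$ consist of two independent samples from $\mu$, and let $\varepsilon$ be an independent vector of uniform signs. Write $Z^\varepsilon=(Z_k^{\varepsilon_k})_k$. Then $X=Z^\varepsilon$ and $X'=Z^{-\varepsilon}$ are independent samples from $\mu$.

For a function $g$ on $\mathcal X$ and $0\le u\le1$, define
$$\bar g(Z)=\mathbb E_\varepsilon g(Z^\varepsilon),\qquad g^S=\mathbb E[g\mid X_S],\qquad T_ug=\sum_Au^{|A|}g_A.$$
We have $T_ug=\mathbb E_Sg^S$ when $S$ contains each index independently with probability $u$. The operators $T_u$ are self-adjoint, commute with $g\mapsto g^S$, and satisfy $T_uT_w=T_{uw}$. Also $\bar g(Z)=\bar g(X,X')$, and averaging $\bar g$ over either argument gives $T_{1/2}g$.

For a bounded density $h$ with respect to $\mu$, the entropy within cubes is
$$j(h)=\mathbb E\Big[h(Z^\varepsilon)\ln\frac{h(Z^\varepsilon)}{\bar h(Z)}\Big]=\operatorname{Ent}(h)-\operatorname{Ent}(\bar h)\ge0.$$

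**Lemma A.3.** *For every bounded density $h$:*

*(a) $\sum_{a\ge0}2^aj(T_{2^{-a}}h)\le\operatorname{Ent}(h)$.*

*(b) $\mathbb E(\sqrt{T_{1/2}h}-1)^2\le j(h)$.*

*(c) If $S$ contains each index with probability $w$, then $\mathbb E_Sj(h^S)\le w\,j(h)$.*

*Proof.* (a) Both marginals of $\bar h$ equal $T_{1/2}h$. By Lemma A.1(b), $j(h)\le\operatorname{Ent}(h)-2\operatorname{Ent}(T_{1/2}h)$. Apply this to $T_{2^{-a}}h$, multiply by $2^a$, and sum the telescoping series.

(b) Let $P$ and $\bar P$ be the laws of $(Z,\varepsilon)$ with densities $h(Z^\varepsilon)$ and $\bar h(Z)$. Then $j(h)=\mathrm{KL}(P\|\bar P)$. The sample $X'$ has density $1$ under $P$ and density $T_{1/2}h$ under $\bar P$. Apply data processing and Lemma A.1(c).

(c) Under $P$, the number $j(h^S)$ is the mean relative entropy of $\varepsilon_S$ given $Z_S$, with respect to uniform signs. By convexity, conditioning on all of $Z$ can only increase it. Now apply Lemma A.1(d) conditionally on $Z$. □

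Call $\rho(Z,\varepsilon)\in L_2$ *admissible* if $\rho(Z,\cdot)$ has order at least two for almost every $Z$. In that case $\mathbb E[\rho\mid Z_k,\varepsilon_k]=0$ for every $k$. So $\rho$ has order at least two in the independent variables $(Z_k,\varepsilon_k)$, and $g=\mathbb E[\rho\mid X]$ has order at least two in the $X_k$.

Since $\|T_ug\|_2\le u^2\|g\|_2$, we may define the linear map
$$\mathcal U\rho=\sum_{i\ge0}2^iT_{2^{-i}}g,\qquad\text{with}\quad\|\mathcal U\rho\|_2\le2\|\rho\|_2.\tag{14}$$
The next lemma shows that the growing weights $2^i$ do not destroy exponential integrability.

**Lemma A.4.** *If $\rho$ is admissible and $\mathbb E_\varepsilon e^{|\rho|/\theta}\le2$ almost surely, then $\|\mathcal U\rho\|_{\psi_1}\le C\theta$.*

*Proof.* Take $\theta=1$, so that $\|\rho\|_2^2\le2$. Fix $0<u\le1/2$ and $0<w\le1$. Let $S$ contain each index independently with probability $w$, and put
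$$\rho^S=\mathbb E[\rho\mid Z_S,\varepsilon_S],\qquad\Lambda_S(Z)=\ln\mathbb E_\varepsilon e^{\rho^S/8}.$$
We have $\mathbb E_\varepsilon\rho^S=0$, and $\mathbb E_\varepsilon e^{|\rho^S|}\le2$ by Jensen's inequality. Thus $0\le\Lambda_S\le1$.

Using $e^y-1-y\le y^2e^{|y|}$ and then Hölder's inequality,
$$\mathbb E\Lambda_S\le\mathbb E\big[(\rho^S)^2e^{|\rho^S|/8}\big]\le\|\rho^S\|_2^{3/2}\,\Big(\mathbb E\big[(\rho^S)^2e^{|\rho^S|/2}\big]\Big)^{1/4}\le C\|\rho^S\|_2^{3/2}.$$
Since $\rho$ has order at least two, $\mathbb E_S\|\rho^S\|_2^2\le2w^2$. Hence
$$\mathbb E_S\mathbb E\Lambda_S\le Cw^{3/2}.\tag{15}$$

Let $h$ be a bounded density and write $h_u=T_uh$. By self-adjointness,
$$\mathbb E[h\,T_{uw}g]=\mathbb E_S\mathbb E[h_u^S(X)\rho^S].$$
Apply Lemma A.1(a) to the signs, conditionally on $Z$. Then use $y\le2+2(\sqrt y-1)^2$ and $0\le\Lambda_S\le1$. This gives
$$\begin{aligned}\tfrac18\mathbb E[h_u^S\rho^S]&\le j(h_u^S)+\mathbb E[h_u^S\Lambda_S]\\&\le j(h_u^S)+2\mathbb E\Lambda_S+2\mathbb E\Big(\sqrt{h_u^S}-1\Big)^2.\end{aligned}$$
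Since $h_u^S=T_{1/2}h_{2u}^S$, Lemma A.3(b) bounds the last expectation by $j(h_{2u}^S)$. Averaging over $S$ with Lemma A.3(c) and (15), we obtain
$$\mathbb E[h\,T_{uw}g]\le8w\big(j(h_u)+2j(h_{2u})\big)+Cw^{3/2}.\tag{16}$$

For $i\ge1$ choose $a=\lceil i/4\rceil$, $u=2^{-a}$ and $w=2^{a-i}$. Then $uw=2^{-i}$, $2^iw=2^a$ and $2^iw^{3/2}\le2^{3/2-i/8}$. Each $a\ge1$ arises from four values of $i$. So (16) and Lemma A.3(a) give
$$\sum_{i\ge1}2^i\mathbb E[h\,T_{2^{-i}}g]\le32\sum_{a\ge1}2^a\big(j(h_{2^{-a}})+2j(h_{2^{1-a}})\big)+C\le160\operatorname{Ent}(h)+C.$$
The term $i=0$ is at most $\operatorname{Ent}(h)+\ln2$, by Lemma A.1(a). Thus
$$\mathbb E[h\,\mathcal U\rho]\le161\operatorname{Ent}(h)+C.$$
The same holds for $-\rho$. Lemma A.1(a) gives $\mathbb Ee^{|\mathcal U\rho|/161}\le C$, and the claim follows by Jensen's inequality. □

It remains to recover $R_\mu f$ from the cubes. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put
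$$\Delta=f(Z^\varepsilon)+f(Z^{-\varepsilon})-2\bar f(Z),\qquad\Gamma=f(Z^\varepsilon)+f(Z^{-\varepsilon})-f(Z^{\varepsilon'})-f(Z^{-\varepsilon'}).$$
Neither changes when an additive function is added to $f$. If $N_Z$ is the non-affine part of $\varepsilon\mapsto f(Z^\varepsilon)$, then
$$\Delta=N_Z(\varepsilon)+N_Z(-\varepsilon).\tag{17}$$

**Lemma A.5.** *If $\Delta\in L_2$, then $\Delta$ is admissible, $R_\mu f=\mathcal U\Delta$, and $\|R_\mu f\|_2\le\sqrt2\,\|\Gamma\|_2$.*

*Proof.* Admissibility follows from (17). Replacing $f$ by $R=R_\mu f$ in $\Delta$ gives $\mathbb E[\Delta\mid X]=R-2T_{1/2}R$. The sum of the first $I$ terms in (14) is therefore $R-2^IT_{2^{-I}}R$. This tends to $R$ in $L_1$, because $R$ has order at least two. The last claim follows from (14) and $\|\Gamma\|_2^2=2\|\Delta\|_2^2$. □

### A.3. Proof of Theorem 3.1

*Proof.* We may assume $\tau(f)<\infty$ in (4). Let $\theta>\tau(f)$, and apply Lemma A.2 to $F(\varepsilon)=f(Z^\varepsilon)$. Every face of a cube is a cube, so $r^*\le\theta^2$ and $N''=0$. By (17) and Cauchy–Schwarz, $\mathbb E_\varepsilon e^{|\Delta|/(20\theta)}\le2$. Lemmas A.4 and A.5 give $\|R_\mu f\|_{\psi_1}\le C\theta$. Letting $\theta\downarrow\tau(f)$ proves (4).

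The first two equivalences in (5) follow from (4) and
$$\tau(f)\le\sup_\mu\|R_\mu f\|_2\le C\sup_\mu\|R_\mu f\|_{\psi_1}.$$
Chebyshev's inequality gives $\tau_0(f)\le c_0^{-1/2}\sup_\mu\|R_\mu f\|_2$.

For the remaining bound, let $\theta>\tau_0(f)$ and fix a cube. The restriction of $f$ to this finite product set has a finite interaction functional $\tilde\tau$, attained on some face. Let $\mu$ be uniform on that face. Each of the four points in $\Gamma$ has law $\mu$. Lemma A.5 and (4), applied to the restriction, give
$$\|\Gamma\|_2^2\ge\tilde\tau^2/2,\qquad\|\Gamma\|_4\le4\|R_\mu f\|_4\le C\tilde\tau.$$
By the definition of $\tau_0$, we have $|\Gamma|\le4\theta$ outside an event of probability at most $4c_0$. Hence
$$\tilde\tau^2/2\le16\theta^2+2\sqrt{c_0}\,C^2\tilde\tau^2.$$
Choose $c_0$ with $2\sqrt{c_0}\,C^2\le1/4$. Then $\tilde\tau\le8\theta$. The cube was arbitrary, so $\tau(f)\le8\tau_0(f)$. □

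### A.4. Proof of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* By (4), $\mathbb P(R_\mu f>C\tau(f)t)\le2e^{-t}$. It remains to bound $\sum_k\varphi_k$. Part (1) is the Chernoff bound.

For the other parts we use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). Suppose that independent $Y_k$ satisfy $\sum\mathbb EY_k^2\le\bar v$ and $\sum\mathbb E(Y_k)_+^q\le\frac12q!\,\bar vb^{q-2}$ for integers $q\ge3$. Then $\sum(Y_k-\mathbb EY_k)>\sqrt{2\bar vt}+bt$ with probability at most $e^{-t}$.

For (2), take $Y_k=\varphi_k$. For (3), take $Y_k=\min(\varphi_k,u)$, $\bar v=v$ and $b=u/3$. Then $\mathbb EY_k\le0$, and $Y_k=\varphi_k$ unless $\varphi_k>u$. □

*Proof of Corollary 3.3.* The lower bound on the supremum is immediate. For the upper bound, note that $\tau(f)\le\sigma(f)$. One-dimensional cubes show that changing one argument moves $f$ by at most $2\sigma(f)$, so $|\varphi_k|\le2\sigma(f)$. Also
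$$v\le\operatorname{Var}f(X)=\tfrac12\mathbb E\big(f(Z^\varepsilon)-f(Z^{-\varepsilon})\big)^2\le2\sigma(f)^2.$$
Apply Theorem 3.2(3) to $\pm f$ with $u=2\sigma(f)$. □

### A.5. Proof of Proposition 3.4

*Proof.* **The case $d=1$.** Let $f=\ln(1+|S_n|)$ on $\{-1,1\}^n$, with $n$ even. On a cube with $m$ free coordinates, $S_n$ is distributed as $b+S_m$ for an integer $b$. Put $L=1+|b|+\sqrt m$ and $W=(1+|b+S_m|)/L$. Then $\mathbb EW\le1$.

The binomial estimate $\mathbb P(S_m=y)\le C/(1+\sqrt m+|y|)$ gives $\mathbb P(W\le u)\le Cu$ for $u\le1/4$. Hence $\mathbb E\ln^2W\le C$ and $\tau_1(f)\le C$.

Under the uniform law, the same estimate gives $\mathbb Ef\ge\frac12\ln n-C$, while $\mathbb P(f=0)\ge c/\sqrt n$. For $p=\ln n$ and large $n$, it follows that $\|f-\mathbb Ef\|_p\ge cp$. This contradicts (6).

**The case $d=3$.** Let $f=Y^{3/2}$ on $\{0,1\}^n$, where $Y=\sum_kx_k$. On a cube with $m\ge1$ free coordinates, $Y$ has mean $L\ge m/2$. The quadratic Taylor polynomial of $y^{3/2}$ at $L$ has error at most $C|y-L|^3/L^{3/2}$ for all $y\ge0$. Since $\mathbb E|Y-L|^6\le Cm^3$, we get $\tau_3(f)\le C$.

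Now let the coordinates be Bernoulli with mean $1/n$. By symmetry, $\sum_{|A|\le2}f_A=q_n(Y)$, where $q_n$ is the projection of $y^{3/2}$ onto the quadratic polynomials. By convergence of moments, $q_n$ tends to the corresponding projection $q$ for a Poisson variable $Y_\infty$ of mean $1$. The leading coefficient of $q$ is
$$\tfrac12\mathbb E\big[(Y_\infty+2)^{3/2}-2(Y_\infty+1)^{3/2}+Y_\infty^{3/2}\big]>0.$$
For large $p$, the value $y=\lfloor p/\ln p\rfloor$ has Poisson probability at least $e^{-p-1}$. Therefore $\liminf_n\|f-q_n(Y)\|_p\ge c(p/\ln p)^2$, which contradicts (6). □

## B. Proof of Applications

### B.1. Sample Mean

*Proof.* Let $\mu$ be uniform on a cube. Put
$$a=\frac1{2n}\sum_k(Z_k^++Z_k^-),\qquad\xi=\frac1{2n}\sum_k\varepsilon_k(Z_k^+-Z_k^-).$$
Then $\Delta=g(a+\xi)+g(a-\xi)-2g(a)$, and $\mathbb E|\xi|^4\le3/n^2$.

A second difference with step $\xi$ is a sum of $q^2$ second differences with step $\xi/q$ along the same segment. Taking $q=\lceil\sqrt n|\xi|\rceil$ gives $|\Delta|\le\omega(1+\sqrt n|\xi|)^2$. By Lemma A.5 and (14),
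$$\|R_\mu f\|_2\le2\|\Delta\|_2\le2\omega(1+3^{1/4})^2\le16\omega.\qquad\square$$

### B.2. U-statistics

*Proof.* Let $\nu$ be uniform on a cube. For $|A|\ge2$, the component $(h_e)_A$ vanishes unless $A\subseteq E_e$, and such $e$ have total weight at most $\gamma$. By Cauchy–Schwarz, $\|f_A\|_2^2\le\gamma\sum_ew_e\|(h_e)_A\|_2^2$. Summing over $A$ gives
$$\|R_\nu f\|_2^2\le\gamma\sum_ew_e\|R_\nu h_e\|_2^2.\tag{18}$$
This proves the first claim. If $0\le h_e\le1$, then $\tau(h_e)\le1/2$ and $|\varphi_k|\le\alpha$. Apply Theorem 3.2(3) with $u=\alpha$. For the complete U-statistic, $\gamma=\frac{m(m-1)}{n(n-1)}\le(m/n)^2$. □

### B.3. V-statistics

*Proof.* Apply Theorem 4.2 with $e=(j_1,\dots,j_m)$, $w_e=n^{-m}$ and $E_e=\{j_1,\dots,j_m\}$. A union bound over positions gives $\alpha\le m/n$ and $\gamma\le m(m-1)/n^2$. □

## C. Proof of Refined Results

### C.1. Proof of Theorem 5.2

*Proof.* Use $X=Z^\varepsilon$ and $X'=Z^{-\varepsilon}$, and apply Lemma A.2 to $F(\varepsilon)=f(Z^\varepsilon)$. Here $r_s=\tau(f;X,X^{(s)})^2$, so $r^*=(\tau^\sharp)^2$. The functions $N_Z'$ and $N_Z''$ constructed in that lemma are measurable in $Z$. Put
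$$\Delta'=N_Z'(\varepsilon)+N_Z'(-\varepsilon),\qquad\Delta''=N_Z''(\varepsilon)+N_Z''(-\varepsilon).$$
Both are admissible, their sum is $\Delta$, and
$$\mathbb E_\varepsilon e^{|\Delta'|/(20\theta)}\le2,\qquad\|\Delta''\|_2\le2\|\tau^\sharp\mathbb I_{\tau^\sharp>\theta}\|_2.$$
Take $R'=\mathcal U\Delta'$ and $R''=\mathcal U\Delta''$. The decomposition follows from (14) and Lemmas A.4 and A.5.

For (8), we may assume $0<\|\tau^\sharp\|_t<\infty$, since $\tau^\sharp=0$ forces $R_\mu f=0$. With $\theta=e\|\tau^\sharp\|_t$,
$$\mathbb E[(\tau^\sharp)^2\mathbb I_{\tau^\sharp>\theta}]\le\theta^{2-t}\mathbb E(\tau^\sharp)^t=\theta^2e^{-t}.$$
Thus $\mathbb P(|R''|>4\theta)\le e^{-t}$. Also $\mathbb P(|R'|>C\theta t)\le2e^{-t}$. Together these give (8).

For the converse, let $\mathcal F_s$ be generated by $Z$, $\pi$ and $\varepsilon_{\pi(1)},\dots,\varepsilon_{\pi(s)}$. Given $\mathcal F_s$, the point $X$ is uniform on the $s$-th cube. Since $f-R_\mu f$ is additive,
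$$r_s\le\mathbb E[(R_\mu f)^2\mid\mathcal F_s].$$
Doob's inequality in $L_{t/2}$, whose constant is at most $2$ for $t\ge4$, gives $\|\tau^\sharp\|_t^2\le2\|R_\mu f\|_t^2$. □

### C.2. Proof of Corollary 5.3

*Proof.* We may assume $h\in L_t$. Let $W$ be the U-statistic with kernel $h^2$. By (18), $r_s\le(m/n)^2\,\mathbb E[W\mid\mathcal F_s]$. Doob's inequality gives
$$\|\tau^\sharp\|_t^2\le2(m/n)^2\|W\|_{t/2}.$$

By the representation of Hoeffding (1963), $W$ is an average, over permutations of the sample, of means of $M$ independent copies of $h^2$. For independent $Y_i\ge0$ and $q\ge2$, we have
$$\Big\|\sum_iY_i\Big\|_q\le2\sum_i\mathbb EY_i+Cq\,\big\|\max_iY_i\big\|_q$$
(Boucheron et al., 2005, Corollary 3). Hence
$$\|W\|_{t/2}\le2\|h\|_2^2+C\frac tM\|h^*\|_t^2,$$
and the corollary follows from (8). □
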